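# A Scale Hierarchy for Multi-scale Nyström Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström methods learn the spectrum of a kernel matrix from a few of its submatrices. Multi-scale variants use submatrices of several sizes, but it has been unclear how much each further scale can save. We measure this saving in kernel evaluations. Let $K$ be an $n\times n$ positive semidefinite (PSD) matrix with diagonal at most 1, let $\delta$ be small, and let $n\ge100\delta^{-2}$. Suppose that $t\le\log(1/\delta)$ submatrices are chosen non-adaptively, with sizes fixed in advance. We prove that the number of evaluations needed to estimate every eigenvalue of $K$ within $\delta n$ is
$$\Theta\big(t\,\delta^{-2-1/t}\log^{2-1/t}(1/\delta)\big),$$
with absolute constants. For each fixed $t$, choosing the submatrices adaptively does not lower the exponent $2+1/t$. The same exponent governs non-adaptive kernel PCA with directions spanned by landmarks. Thus no fixed number of scales is enough. The Nested Nyström Method stays at the level $t=1$ at every depth, because all of its layers lie in one submatrix.

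## 1 Introduction

Kernel matrices are usually too large to form, so their eigenvalues and principal directions are computed from sampled entries. The orthogonal Nyström method [3] uses one set of landmarks, and the double Nyström method [2] adds a smaller second set. Lim et al. [1] asked whether two scales are enough. They proposed the Nested Nyström Method (NNM), which allows any number of nested landmark sets, and proved that an upper bound on its error decreases as sublayers are added. This leaves open what the best use of a given number of scales can achieve.

Related bounds come from sublinear algorithms. For PSD matrices with bounded entries, a principal submatrix with $O(\delta^{-4})$ entries determines all eigenvalues within $\delta n$ [4]. The best published bound that we know is $\tilde O(\delta^{-3})$ entries, obtained adaptively in [5] and non-adaptively in [6]. Estimating the bias of a coin gives a lower bound of $\Omega(\delta^{-2})$. The closest lower bound that restricts the number of submatrices is in [7]. It concerns a single submatrix of a possibly indefinite matrix.

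We determine the trade-off between the number $t$ of submatrices and the number of entries read. For non-adaptive eigenvalue estimation with $t\le\log(1/\delta)$, our bounds match up to an absolute constant. For non-adaptive kernel PCA (KPCA) in the span of the landmarks, they match up to a squared logarithm. For adaptive eigenvalue estimation, they give the exact exponent at every fixed $t$.

The exponent has a short explanation. To find a cluster that holds a fraction $1/d$ of the data, a submatrix needs about $d$ columns. To measure that fraction within $\delta$, it needs about $1/(d\delta^2)$ rows. A submatrix of area $\rho/\delta^2$ meets both needs only for $d$ in a window of ratio $\rho$. Since $t$ windows must cover $1\le d\le1/\delta$, we need $\rho\ge\delta^{-1/t}$. In particular, the number of rows should grow as the number of landmarks shrinks, whereas in NNM the two shrink together.

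Our hard matrices are clustered, as in the kernel query bounds of [8, 9]. The matching estimator applies the telescoping sum of multilevel Monte Carlo [10, 11] to nested landmark sets. Its analysis uses a distortion that depends on the eigenvalue level, an idea also used in [5].

Section 2 defines the model. Section 3 gives the estimator and its error analysis, and Section 4 gives the lower bounds and the main theorems. The proofs are in the Appendix.

## 2 Block Methods and Their Costs

Write $K=Y^\top Y$, where the columns $y_1,\dots,y_n$ of $Y$ have norm at most 1. Let $\Sigma=YY^\top/n$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, are those of $K/n$. Logarithms are natural, and $L=\log(1/\delta)$. The symbols $c,C,C_0,\delta_0$ denote positive absolute constants, with $\delta_0$ sufficiently small.

**Block methods:** A *$t$-block method* learns about $K$ only by reading at most $t$ submatrices $K_{I_j,J_j}$. Its computation is unrestricted.

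- A *non-adaptive* method fixes sizes $N_j,m_j$ in advance. It then draws sets with $|I_j|\le N_j$ and $|J_j|\le m_j$, independently of $K$. Its cost is $\sum_jN_jm_j$.
- An *adaptive* method may choose each block, including its size, from the earlier answers. Its cost is the largest possible value of $\sum_j|I_j||J_j|$.

An index is a *landmark* if it belongs to $I_j\cap J_j$ for some $j$.

**Problems:** A method solves a problem if it succeeds with probability at least $2/3$ on every $K$.

- The *$\delta$-spectrum problem* asks for numbers with $|\hat\lambda_i-\lambda_i|\le\delta$ for all $i$.
- The *$(k,\varepsilon)$-KPCA problem* asks for at most $k$ directions, given as linear combinations of the landmark vectors $y_a$. The projector $\Pi$ onto their span must satisfy
$$\operatorname{exc}(\Pi):=\sum_{i\le k}\lambda_i-\operatorname{tr}(\Pi\Sigma)\le\varepsilon .$$

When $K$ has unit diagonal, $\operatorname{exc}(\Pi)$ is the excess of the squared normalized reconstruction error used in [1]. Neither problem includes the later step of embedding all $n$ points.

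**The place of NNM:** The matrices used by NNM form a chain $\mathbf C\supseteq\mathbf K_{\mathbf S}\supseteq\mathbf C_1\supseteq\mathbf K_{\mathbf S_1}\supseteq\cdots$ [1, Eqn (5)]. When its samples are drawn independently of $K$, NNM is therefore a one-block method at every depth. This remains true if the rows of $\mathbf C$ are subsampled.

## 3 Telescoped Nyström Method

Alg 1 keeps the nested landmarks of NNM and gives each landmark set its own sample of rows.

> **Algorithm 1** Telescoped Nyström Method
>
> **Require:** $0<\delta\le\delta_0$, an integer $N_1\ge1$, and levels $1\ge\mu_1>\dots>\mu_t=\delta$ with $\mu_{j+1}\le\mu_j/2$.
>
> 1. **Subsampling part:** Let $m_j=\lceil C_0L/\mu_j\rceil$. Draw $m_t$ independent uniform indices, and let $J_j$ consist of the first $m_j$. Let $P_j$ project onto $\operatorname{span}\{y_a:a\in J_j\}$, with $P_0=0$.
> 2. **Row sampling part:** Let $N_j=\lceil C_0L\mu_{j-1}/\delta^2\rceil$ for $j\ge2$. For each $j\ge1$, draw a list $I_j$ of $N_j$ fresh independent uniform indices.
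> 3. **Final layer:** On $\mathcal V=\operatorname{range}(P_t)$, form
> $$\hat\Sigma=\sum_{j=1}^t\frac1{N_j}\sum_{a\in I_j}\big(P_jy_ay_a^\top P_j-P_{j-1}y_ay_a^\top P_{j-1}\big).$$
> Return its eigenvalues in decreasing order, followed by zeros. Return the projector $\hat\Pi_k$ onto its leading $\min(k,\dim\mathcal V)$ eigenvectors.

**Cost analysis:** The algorithm reads $I_j\times J_j$ for $j<t$, and $(I_t\cup J_t)\times J_t$. Gram–Schmidt, carried out on $K_{J_t,J_t}$, gives an orthonormal basis of $\mathcal V$ whose initial segments span the ranges of the $P_j$. The coordinates of $P_jy_a$ in this basis are computed from $K_{a,J_j}$. Thus Alg 1 is a non-adaptive $t$-block method of cost $m_t^2+\sum_jN_jm_j$.

### 3.1 Error Analysis

We begin with a standard property of uniform landmarks; see, for example, [12].

**Lemma 1** *With probability at least $9/10$, we have $\|(I-P_j)\Sigma(I-P_j)\|\le\mu_j$ for all $j\ge1$.*

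Fix such landmarks, and let $A=P_t\Sigma P_t$, regarded as an operator on $\mathcal V$. The sum defining $\hat\Sigma$ telescopes in expectation, so
$$\hat\Sigma=A+F+E,$$
where $F$ is the centered term $j=1$ and $E$ is the sum of the other centered terms.

We control $E$ separately at each level of the grid $\mathcal G=\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$. For $\lambda\in\mathcal G$, let $Q_\lambda$ be the spectral projector of $A$ for eigenvalues above $\lambda$, and put
$$B_\lambda=\frac\delta\lambda AQ_\lambda+\lambda(I-Q_\lambda).$$

**Lemma 2** *With conditional probability at least $9/10$, we have $-B_\lambda\preceq2E\preceq B_\lambda$ for all $\lambda\in\mathcal G$.*

The constants in Lem 2 do not depend on $t$, which is needed to match the lower bound. Lem 3 turns these inequalities into eigenvalue bounds.

**Lemma 3** *If $G$ is symmetric and $-B_\lambda\preceq G\preceq B_\lambda$ for all $\lambda\in\mathcal G$, then $|\lambda_i(A+G)-\lambda_i(A)|\le8\delta$ for all $i$.*

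**Proposition 1** *With probability at least $2/3$, Alg 1 satisfies, for all $i$ and $k$,*
$$|\hat\lambda_i-\lambda_i|\le9\delta+4N_1^{-1/2},\qquad \operatorname{exc}(\hat\Pi_k)\le17k\delta+12\sqrt{k/N_1}.$$

## 4 Lower Bounds

All our hard inputs are *partition matrices*. The indices are divided into classes, and $K_{aa'}$ is 1 within a class and 0 otherwise. The nonzero eigenvalues of $K/n$ are the class frequencies.

The lower bounds also hold for Gaussian kernel matrices accessed through their entries. Placing the classes at the vertices of a large regular simplex gives the matrix $(1-\eta)K+\eta\mathbf1\mathbf1^\top$, with a known $\eta>0$. Its entries carry the same information as those of $K$. For fixed $n$, both error measures converge uniformly to those of $K$ as $\eta\to0$.

### 4.1 The Requirement at One Scale

Since $K$ is symmetric, we may assume $m_j\le N_j$. Define
$$\Phi(d,\Delta)=\sum_{j=1}^t\min\{m_j/d,\;N_jd\Delta^2\}.$$
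Consider clusters of frequency about $1/d$ that must be measured within $\Delta$. The first term in the minimum limits how many of them block $j$ sees. The second limits how well it measures them.

**Lemma 4** *Consider a non-adaptive $t$-block method.*

*(a) If it solves the $\delta$-spectrum problem and $n\ge100\delta^{-2}$, then $\Phi(d,\delta)\ge(\log d)/640$ for all integers $25\le d\le1/(16\delta)$.*

*(b) If it solves the $(k,\varepsilon)$-KPCA problem and $n\ge100k^2\varepsilon^{-2}$, then $\Phi(d,30\varepsilon/k)\ge10^{-3}$ for all integers $k\le d\le k/(120\varepsilon)$.*

### 4.2 Covering All Scales

As a function of $\log d$, each term of $\Phi$ is a two-sided exponential with peak $\Delta\sqrt{m_jN_j}$. Lem 5 bounds the peaks needed to cover an interval.

**Lemma 5** *Let $f(u)=\sum_{j=1}^th_je^{-|u-u_j|}$ with $h_j\ge0$. Let $\Lambda\ge1$ and $t\le2\Lambda$.*

*(a) If $f\ge1$ on $[0,\Lambda]$, then $\sum_jh_j\ge c\,t\,e^{\Lambda/(2t)}$.*

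*(b) If $f(u)\ge1+u$ on $[0,\Lambda]$, then $\sum_jh_j\ge c\,t\Lambda\,(e^\Lambda/\Lambda)^{1/(2t)}$.*

Lem 4, Lem 5 and Proposition 1 give our main results.

**Theorem 1** *Let $0<\delta\le\delta_0$, $1\le t\le L$ and $n\ge100\delta^{-2}$. The least cost of a non-adaptive $t$-block method for the $\delta$-spectrum problem is*
$$\Theta\big(t\,\delta^{-2-1/t}L^{2-1/t}\big),$$
*with absolute constants.*

**Theorem 2** *Let $0<\varepsilon\le\delta_0$, $k\ge1$, $1\le t\le\log(1/\varepsilon)$ and $n\ge100k^2\varepsilon^{-2}$. The least cost of a non-adaptive $t$-block method for the $(k,\varepsilon)$-KPCA problem lies between*
$$c\,t\,k^2\varepsilon^{-2-1/t}\qquad\text{and}\qquad C\,t\,k^2\varepsilon^{-2-1/t}\log^2(k/\varepsilon).$$

The case $t=1$ limits every method with the sampling pattern of NNM.

**Corollary 1** *Under the assumptions of Thm 1 and Thm 2, suppose that a non-adaptive method reads a nested chain of submatrices of any length. Its outermost submatrix must have $\Omega(\delta^{-3}L)$ entries for the spectrum problem and $\Omega(k^2\varepsilon^{-3})$ entries for KPCA. Two blocks that are not nested reduce the costs to $O(\delta^{-5/2}L^{3/2})$ and $O(k^2\varepsilon^{-5/2}\log^2(k/\varepsilon))$.*

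### 4.3 Adaptively Chosen Blocks

The extension of NNM in [1] may choose new landmarks from an earlier approximation. Such a method could first locate the difficult scale and then spend its budget there. To prevent this, we place $t+1$ scales in one matrix.

**Theorem 3** *Let $0<\delta\le\delta_0$, $t\ge1$ and $n\ge100\delta^{-2}$. Every adaptive $t$-block method for the $\delta$-spectrum problem has cost at least $c\,t^{-5}\delta^{-2-1/t}$.*

By Thm 1 and Thm 3, reaching cost $\delta^{-2}L^{O(1)}$ for the spectrum problem takes $\Theta(L/\log L)$ blocks, with or without adaptivity.

## 5 Conclusion

For eigenvalue estimation from a fixed number $t$ of submatrices, the optimal exponent is $2+1/t$. Every additional scale therefore saves a polynomial factor in kernel evaluations, but nesting further layers inside one submatrix saves none. These bounds count evaluations, so they do not conflict with the savings in arithmetic reported for NNM. We have not determined the logarithmic factors for adaptive methods or for KPCA, and Thm 2 does not cover adaptive KPCA.

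## A Proof of Lem 1

We use the matrix Bernstein inequality [13, Thm 7.7.1]. Let $X_i$ be independent, centered, symmetric random matrices with $\lambda_{\max}(X_i)\le b$ and $\sum_i\mathbb EX_i^2\preceq\Xi$. Put $v=\|\Xi\|$. For $\tau\ge\sqrt v+b/3$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge\tau\Big\}\le\frac{4\operatorname{tr}\Xi}{v}\exp\Big(-\frac{\tau^2/2}{v+b\tau/3}\Big).\tag{1}$$

Fix $j$, and write $\mu=\mu_j$ and $m=m_j$. We may assume $\|\Sigma\|>\mu$, since otherwise the claim is immediate. For a uniform index $a$, let $z=(\Sigma+\mu I)^{-1/2}y_a$ and $\Gamma=\mathbb Ezz^\top$. Then $\|z\|^2\le1/\mu$, $\operatorname{tr}\Gamma\le1/\mu$ and $1/2\le\|\Gamma\|\le1$.

Apply Eqn (1) to $m$ copies of $(\Gamma-zz^\top)/m$, with $b=1/m$, $\Xi=\Gamma/(m\mu)$ and $\tau=1/2$. Except with probability $(8/\mu)e^{-m\mu/10}$,
$$\Sigma-\frac1m\sum_{a\in J_j}y_ay_a^\top\preceq\tfrac12(\Sigma+\mu I).$$
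For $x$ orthogonal to these landmarks, this gives $x^\top\Sigma x\le\mu\|x\|^2$. The failure probabilities sum over $j$ to at most $16\delta^{C_0/10-1}\le1/10$ when $C_0$ is large. ∎

## B Proof of Lem 2

We work in $\mathcal V$. Let $y=P_ty_a$ for a uniform $a$, so that $\mathbb Eyy^\top=A$. The projectors $D_j=P_j-P_{j-1}$ are mutually orthogonal and sum to $I$. By Lem 1, $\|D_jAD_j\|\le\mu_{j-1}$ for $j\ge2$.

Fix $\lambda\in\mathcal G$, and let $W=B_\lambda^{-1/2}$. Checking each eigenspace of $A$ gives
$$W^2\preceq\frac1\delta I,\qquad W^2\preceq\frac{A+\delta I}{\delta\lambda},\qquad WAW\preceq\frac\lambda\delta I.\tag{2}$$
Hence, for $j\ge2$,
$$\beta_j:=\|WD_j\|^2\le\min\Big\{\frac1\delta,\ \frac{2\mu_{j-1}}{\delta\lambda}\Big\}.$$

Put
$$q_j=D_jy,\qquad p_j=\tfrac12(P_{j-1}+P_j)y,\qquad r_j=y-p_j=\tfrac12D_jy+\sum_{i>j}D_iy.$$
A row in layer $j$ contributes $(p_jq_j^\top+q_jp_j^\top)/N_j$ to $\hat\Sigma$. Let $Z_j=W(p_jq_j^\top+q_jp_j^\top)W$. Since $\|Z_j\|\le2/\delta$, every centered summand of $WEW$ has norm at most $4/(\delta N_j)\le4/(C_0L)$.

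For the variance, fix a unit vector $x$ and let $w=Wx$, so that $\|w\|^2\le1/\delta$. Then
$$
\begin{aligned}
\|Z_jx\|^2&\le2\|Wq_j\|^2\langle p_j,w\rangle^2+2\|Wp_j\|^2\langle q_j,w\rangle^2\\
&\le\frac{8\mu_{j-1}}{\delta\lambda}\|q_j\|^2\langle y,w\rangle^2+\frac4\delta\langle r_j,w\rangle^2+\frac2\delta\langle q_j,w\rangle^2.
\end{aligned}\tag{3}
$$
We sum each of the three terms over $j\ge2$, with weight $1/\mu_{j-1}$.

For the first term, $\sum_j\|q_j\|^2\le1$ and Eqn (2) give
$$\sum_j\mathbb E\|q_j\|^2\langle y,w\rangle^2\le w^\top Aw\le\lambda/\delta.$$

For the second term, the triangle inequality gives
$$\big(\mathbb E\langle r_j,w\rangle^2\big)^{1/2}\le\sum_{i\ge j}\|A^{1/2}D_iw\|\le\sqrt{\mu_{j-1}}\sum_{i\ge j}2^{-(i-j)/2}\|D_iw\|.$$
By Young's convolution inequality,
$$\sum_j\frac{\mathbb E\langle r_j,w\rangle^2}{\mu_{j-1}}\le(1-2^{-1/2})^{-2}\|w\|^2\le\frac{12}\delta.$$

For the third term,
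$$\sum_j\frac{\mathbb E\langle q_j,w\rangle^2}{\mu_{j-1}}\le\sum_j\|D_jw\|^2\le\frac1\delta.$$

Since $1/N_j\le\delta^2/(C_0L\mu_{j-1})$, Eqn (3) now yields
$$\sum_{j\ge2}\frac{\mathbb EZ_j^2}{N_j}\preceq\frac{8+48+2}{C_0L}\,I.$$
Apply Eqn (1) to $\pm WEW$, with $\tau=1/2$ and $\dim\mathcal V\le m_t$. We obtain
$$\Pr\{\|WEW\|>1/2\}\le8m_te^{-C_0L/500}.$$
For large $C_0$, a union bound over the at most $2L$ levels of $\mathcal G$ completes the proof. ∎

## C Proofs of Lem 3 and Proposition 1

**Proof of Lem 3.** Write $\sigma_i=\lambda_i(A)$. The matrices $A\pm B_\lambda$ have the same eigenvectors as $A$.

If $\sigma_i\ge4\delta$, choose $\lambda\in\mathcal G$ with $\sigma_i/8<\lambda\le\sigma_i/4$. On the eigenvectors numbered $i$ and higher, $A+B_\lambda$ is at most
$$\max\{(1+\delta/\lambda)\sigma_i,\ 2\lambda\}\le\sigma_i+8\delta.$$
On the first $i$ eigenvectors, $A-B_\lambda$ is at least $(1-\delta/\lambda)\sigma_i\ge\sigma_i-8\delta$. The min–max principle gives the claim.

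If $\sigma_i<4\delta$, choose $\lambda=\delta$. Then $-\delta I\preceq A+G\preceq2A+\delta I$, so the error is at most $\sigma_i+\delta$. ∎

**Proof of Proposition 1.** We have $\mathbb E\|F\|_{\mathrm F}^2\le1/N_1$, so $\|F\|_{\mathrm F}\le4N_1^{-1/2}$ with probability at least $15/16$. This event and those of Lem 1 and Lem 2 hold together with probability above $2/3$.

The nonzero eigenvalues of $A$ are those of $\Sigma^{1/2}P_t\Sigma^{1/2}$, which is within $\delta$ of $\Sigma$ by Lem 1. Hence $|\sigma_i-\lambda_i|\le\delta$, where $\sigma_i=0$ for $i>\dim\mathcal V$. Lem 3 with $G=E$ and Weyl's inequality prove the first bound.

For a projector $\Pi$ in $\mathcal V$, let $e(\Pi)=\sum_{i\le k}\sigma_i-\operatorname{tr}(\Pi A)$. Then $\operatorname{exc}(\Pi)\le e(\Pi)+k\delta$. If $k>\dim\mathcal V$, then $e(\hat\Pi_k)=0$ and we are done. Otherwise, Lem 3 with $G=\pm2E$ shows that every $\Pi$ of rank $k$ satisfies
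$$\operatorname{tr}\big(\Pi(A\pm2E)\big)\le\sum_{i\le k}\sigma_i+8k\delta.$$
Equivalently, $|\operatorname{tr}(\Pi E)|\le e(\Pi)/2+4k\delta$.

Let $\Pi_*$ be a leading rank-$k$ projector of $A$. Since $\hat\Pi_k$ is optimal for $\hat\Sigma$,
$$e(\hat\Pi_k)\le\operatorname{tr}\big((\hat\Pi_k-\Pi_*)(E+F)\big)\le\tfrac12e(\hat\Pi_k)+8k\delta+\sqrt{2k}\,\|F\|_{\mathrm F}.$$
Rearranging proves the second bound. ∎

## D Proof of Lem 4

**Random input.** There are $d$ slots, with independent uniform signs $\theta_i\in\{\pm1\}$. Each index independently receives a uniform slot $i$, and then a bit that equals 1 with probability $1/2+\gamma\theta_i$. Here $\gamma\le1/4$.

In both parts below, indices in different slots belong to different classes. Within a slot, the classes are determined by the bits. The frequencies of the $2d$ slot–bit pairs differ from their probabilities by a vector of expected squared norm at most $1/n$.

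**What the method sees.** Let $\Delta$ be the second argument of $\Phi$. Call block $j$ *narrow* if $m_j/d\le N_jd\Delta^2$. Let $\mathcal A$ be the union of the sets $J_j$ over narrow blocks. Let $\mathcal B$ be the union of the sets $I_j\cup J_j$ over the other blocks, with $\mathcal A$ removed. Then
$$|\mathcal A|/d+|\mathcal B|d\Delta^2/2\le\Phi(d,\Delta).\tag{4}$$

Condition on the method's random choices. Every entry read has an index in $\mathcal A$ or has both indices in $\mathcal B$. These entries are therefore determined by the following data, which we reveal:

- the slots of all indices;
- all bits in the slots that meet $\mathcal A$;
- the bits of the indices in $\mathcal B$.

**Hidden slots.** The two possible laws of $T$ bits from one slot have Kullback–Leibler divergence
$$D=2\gamma T\log\frac{1+2\gamma}{1-2\gamma}\le10\gamma^2T.$$
Let $\omega(T)$ be one minus their total variation distance. The inequalities $\omega\ge e^{-D}/2$ and $1-\omega\le\sqrt{D/2}$ [14, Lemmas 2.5 and 2.6] give
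$$\omega(T)\ge\tfrac12e^{-10\gamma^2T},\qquad\omega(T)\ge1-\sqrt{5\gamma^2T}.\tag{5}$$

Write each of the two laws as a mixture that puts weight $\omega(T)$ on a common component. Call a slot *hidden* if it misses $\mathcal A$ and its bits in $\mathcal B$ come from the common component. Let $a_i$ and $b_i$ count the indices of $\mathcal A$ and $\mathcal B$ in slot $i$.

Given the slots of all indices, the slots are hidden independently, with probabilities $\mathbf1\{a_i=0\}\,\omega(b_i)$. The sign of a hidden slot remains uniform given the revealed data, the set of hidden slots, and all the other signs.

**Part (a).** Take $\gamma=4\delta d$. In each slot, the indices with bit 1 form one class. All other indices are singletons. The class of slot $i$ has probability $1/(2d)+4\delta\theta_i$.

With probability at least $0.99$, all these frequencies are within $\delta$ of their probabilities. On that event, the number $H$ of positive signs equals the number of correct eigenvalue estimates above $1/(2d)$. Thus the method determines $H$ with probability at least $0.65$.

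If some slot is hidden, any guess of $H$ is correct with conditional probability at most $1/2$. It remains to show that a hidden slot is likely when $\Phi$ is small.

Multinomial counts are negatively associated, and so is the union of two independent such families. For negatively associated variables, the expectation of a product of nonnegative increasing functions of disjoint subfamilies is at most the product of their expectations [15]. Using this fact, Eqn (5), Jensen's inequality and Eqn (4), we get
$$
\begin{aligned}
\Pr\{\text{no slot is hidden}\}&\le\prod_{i=1}^d\Big(1-\tfrac12\Pr\{a_i=0\}\,\mathbb Ee^{-10\gamma^2b_i}\Big)\\
&\le\exp\Big(-\tfrac d2\,e^{-2|\mathcal A|/d-160|\mathcal B|d\delta^2}\Big)\\
&\le\exp\Big(-\tfrac d2\,e^{-320\Phi(d,\delta)}\Big).
\end{aligned}
$$
If $\Phi(d,\delta)<(\log d)/640$, this is at most $e^{-\sqrt d/2}<0.1$. Then $H$ is found with probability at most $0.55$, a contradiction.

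**Part (b).** Take $\Delta=30\varepsilon/k$ and $\gamma=\Delta d$. Each of the first $k$ slots splits into two classes according to the bit. These classes have orthonormal feature vectors $e_{i1},e_{i0}$. All remaining indices are singletons. Put
$$\Sigma_0=\sum_{i\le k}\Big[\Big(\frac1{2d}+\theta_i\Delta\Big)e_{i1}e_{i1}^\top+\Big(\frac1{2d}-\theta_i\Delta\Big)e_{i0}e_{i0}^\top\Big].$$
With probability at least $0.99$, we have $\|\Sigma-\Sigma_0\|\le\varepsilon/k$.

For the returned projector $\Pi$, let $\xi_i=e_{i1}^\top\Pi e_{i1}-e_{i0}^\top\Pi e_{i0}$, and set
$$X=\frac1k\sum_{i\le k}(1-\theta_i\xi_i)\in[0,2].$$
Since $\operatorname{tr}\Pi\le k$, the excess of $\Pi$ for $\Sigma_0$ is at least $k\Delta X$. Hence $\operatorname{exc}(\Pi)\ge30\varepsilon X-2\varepsilon$ on the event above. A correct method therefore has $X\le0.1$ with probability at least $0.65$, which implies $\mathbb EX<0.77$.

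Every landmark lies in $\mathcal A\cup\mathcal B$, so each $\xi_i$ is determined by the revealed data. Thus $1-\theta_i\xi_i$ has mean 1 given that slot $i$ is hidden. It is also always nonnegative. If $\Phi=\Phi(d,\Delta)<10^{-3}$, then Eqn (4), Eqn (5) and Jensen's inequality give
$$\mathbb EX\ge1-|\mathcal A|/d-\sqrt{5\gamma^2|\mathcal B|/d}\ge1-\Phi-\sqrt{10\Phi}>0.89,$$
a contradiction. ∎

## E Proof of Lem 5

Moving a center $u_j$ to the nearest point of $[0,\Lambda]$ does not decrease $f$ on that interval. So assume $0\le u_1\le\dots\le u_t\le\Lambda$.

The two tails of $\int_{\mathbb R}f$ equal $f(0)e^{u_1}$ and $f(\Lambda)e^{\Lambda-u_t}$. Between consecutive centers, $f$ is a combination of $e^u$ and $e^{-u}$. A gap with midpoint $v$ and half-length $z$ therefore contributes $2f(v)\sinh z$.

Form a list of $2t$ pairs $(v_i,z_i)$. It consists of $(0,u_1)$, $(\Lambda,\Lambda-u_t)$, and two copies of $(v,z)$ for each gap. Then $\sum_iz_i=\Lambda$ and
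$$2\sum_jh_j=\int_{\mathbb R}f\ge\sum_{i=1}^{2t}f(v_i)\sinh z_i.\tag{6}$$

**Part (a).** By convexity, the right side of Eqn (6) is at least $2t\sinh(\Lambda/(2t))$. The claim follows because $\Lambda/(2t)\ge1/4$.

**Part (b).** Let $\kappa=(e^\Lambda/\Lambda)^{1/(2t)}$. If $t\ge\Lambda/40$, then $\kappa\le e^{20}$, and the bound $\int f\ge\Lambda^2/2\ge t\Lambda/4$ suffices.

Now let $t<\Lambda/40$. Call a pair *long* if $z_i\ge\Lambda/(8t)$, and *short* otherwise. Define
$$w_i=\frac{(1+v_i)e^{z_i}}{\Lambda\kappa}\ \text{ for long pairs},\qquad w_i=\frac{e^{z_i}}\kappa\ \text{ for short pairs}.$$
Then
$$\prod_iw_i=\Lambda\prod_{i\text{ long}}\frac{1+v_i}\Lambda.$$
The left end pair contributes a factor of at least $1/\Lambda$ to the last product. The right end pair contributes at least 1. For a long gap, convexity gives
$$\log\frac\Lambda v\le\frac1{2z}\int_{v-z}^{v+z}\log\frac\Lambda u\,du\le\frac{4t}\Lambda\int_{v-z}^{v+z}\log\frac\Lambda u\,du.$$
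The gaps are disjoint, each is listed twice, and $\int_0^\Lambda\log(\Lambda/u)\,du=\Lambda$. Thus $\prod_iw_i\ge e^{-8t}$. The inequality of arithmetic and geometric means gives $\sum_iw_i\ge2te^{-4}$.

Since $\log\Lambda\le\Lambda/2$, every short pair has $w_i\le e^{-\Lambda/(8t)}\le e^{-5}$. The long pairs therefore have total weight at least $te^{-4}$. They also satisfy $\sinh z_i\ge e^{z_i}/3$. Eqn (6) now gives $2\sum_jh_j\ge e^{-4}t\Lambda\kappa/3$. ∎

## F Proofs of Thm 1 and Thm 2

**Lower bounds.** For real $d\ge1$, we have $\Phi(d,\Delta)\ge\Phi(\lfloor d\rfloor,\Delta)/2$. If $d=d_0e^u$, then $\Phi(d,\Delta)$ has the form of $f(u)$ in Lem 5, with $h_j=\Delta\sqrt{m_jN_j}$. By the Cauchy–Schwarz inequality,
$$\sum_jm_jN_j\ge\frac{(\sum_jh_j)^2}{t\Delta^2}.\tag{7}$$

For Thm 1, take $\Delta=\delta$, $d_0=25$ and $\Lambda=\log(1/(400\delta))\in[L/2,L]$. Lem 4(a) gives $1280f(u)\ge1+u$ on $[0,\Lambda]$. By Lem 5(b) and Eqn (7), the cost is at least a constant times
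$$t\,\delta^{-2}\Lambda^2(e^\Lambda/\Lambda)^{1/t},$$
which has the stated order.

For Thm 2, take $\Delta=30\varepsilon/k$, $d_0=k$ and $\Lambda=\log(1/(120\varepsilon))$. Lem 4(b) gives $2000f\ge1$ on $[0,\Lambda]$. By Lem 5(a) and Eqn (7), the cost is at least a constant times $t\Delta^{-2}e^{\Lambda/t}$, as required.

**Upper bounds.** For Thm 1, run Alg 1 with
$$\rho=(\delta L)^{-1/t},\qquad\mu_j=\rho^{-j}/L,\qquad N_1=\lceil\delta^{-2}\rceil.$$
Here $\rho\ge2$, because $t\le L$ and $\delta$ is small. Each product $N_jm_j$, as well as $m_t^2$, is $O(\rho L^2\delta^{-2})$. Proposition 1 gives error at most $13\delta$. Replacing $\delta$ by $\delta/13$ changes the cost by a constant factor.

For Thm 2, use
$$\delta=\varepsilon/k,\qquad\rho=\varepsilon^{-1/t}\ge e,\qquad\mu_j=\rho^{-j}/k,\qquad N_1=\lceil k/\varepsilon^2\rceil.$$
Each product is again $O(\rho L^2\delta^{-2})$, and the excess is at most $29\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/29$ completes the proof. ∎

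## G Proof of Thm 3

Put $g=t+1$ and $\rho=\lfloor(16g\delta)^{-1/t}\rfloor$. Note that $(16g)^{1/t}\le32$.

If $\rho<3$, then $\delta^{-1/t}\le96$, so a bound of $\Omega(\delta^{-2})$ suffices. Use the input of Lem 4(a) with one slot and $\gamma=4\delta$. Each entry is determined by two bits, and Eqn (5) shows that $\Omega(\delta^{-2})$ bits are needed to find the sign. From now on, assume $\rho\ge3$. Then $\rho\ge\delta^{-1/t}/64$.

**Random input.** There are $g$ groups, numbered $r=0,\dots,t$. Group $r$ has $d_r=\rho^r$ slots. Each of these slots consists of $\lfloor n\pi_r\rfloor$ fixed indices, known to the method, where $\pi_r=1/(gd_r)\ge16\delta$.

Each slot has an independent uniform sign $\theta$. Its indices receive independent bits, equal to 1 with probability $1/2+\gamma_r\theta$, where $\gamma_r=4\delta/\pi_r\le1/4$. The indices with bit 1 in a slot form a class, and all other indices are singletons.

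By Chebyshev's inequality, with probability at least $0.99$ the class of every slot has frequency within $\delta$ of $\pi_r/2+4\delta\theta$. Since $\rho\ge3$, the total number $H$ of positive signs then equals the number of correct estimates in
$$\bigcup_r\,(\pi_r/2,\ \pi_r/2+6\delta].$$
A correct method thus determines $H$ with probability at least $0.65$. We fix its random choices and show that a small cost makes this impossible.

**What the method sees.** Consider a requested block with side lengths $m\le N$. Reveal the bits of all its row and column indices that lie in slots meeting the shorter side. These bits determine the block.

We may generate the bits of each slot as an independent stream, assigning them to indices in the order in which they are first revealed. Given the transcript, the signs are independent. The posterior of each sign depends only on the revealed part of its stream.

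**Quiet slots.** Let $\eta=2\cdot10^{-6}$ and $T_r=\eta/(g\gamma_r^2)$. Call a slot of group $r$ *quiet* if, after every number $q\le T_r$ of bits, the posterior probability of $\theta=1$ lies in $[0.45,0.55]$.

Let $S_q$ be the number of ones minus the number of zeros among the first $q$ bits. The log-likelihood ratio has absolute value at most $5\gamma_r|S_q|$. Kolmogorov's maximal inequality gives
$$\Pr\Big\{\max_{q\le T_r}|S_q-2\gamma_r\theta q|>\frac1{50\gamma_r}\Big\}\le\frac{2500\eta}g.$$
Outside this event, the log-likelihood ratio is at most $0.1+10\eta/g<0.2$ in absolute value, so the slot is quiet. By Markov's inequality and a union bound, with probability at least $0.99$ more than half of the slots in every group are quiet.

**One group is left unresolved.** Say that a block *serves* group $r$ if
$$m>\frac{d_r}{4t}\qquad\text{and}\qquad N>\frac{d_rT_r}{8t}.$$
A block that serves two groups $r<r'$ has area
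$$mN>\frac{d_{r'}d_rT_r}{32t^2}\ge\frac{\rho\,\eta}{512\,t^2g^3\delta^2}=:Q_0.$$
Suppose that the cost is at most $Q_0$. Then each block serves at most one group. In every run, one of the $t+1$ groups is therefore served by no block. Call it group $r$.

The blocks with $m\le d_r/(4t)$ reveal bits in at most $d_r/4$ slots altogether. The remaining blocks have $N\le d_rT_r/(8t)$, so they reveal at most $d_rT_r/4$ bits altogether. Hence at least half of the slots of group $r$ have at most $T_r$ revealed bits.

With probability at least $0.99$, one of these slots is quiet. The final transcript then leaves some sign with posterior probability in $[0.45,0.55]$, independently of the other signs. Given such a transcript, no value of $H$ has probability above $0.55$. The method therefore finds $H$ with probability at most $0.56$, a contradiction.

Thus the cost exceeds $Q_0\ge c\,t^{-5}\delta^{-2-1/t}$. ∎
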